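\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[utf8]{inputenc}
\newcommand{\opRe}{\operatorname{Re}}
\newcommand{\opIm}{\operatorname{Im}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tH}{\widetilde{\mathbf{H}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ep}{\epsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{Output tracking around obstacles: the wave equation in a planar domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the range of the input-output map of the wave equation in a smooth planar domain with Neumann walls, driven at a point $a$ and measured at a point $b$. No ray of geometric optics is required to join these points. We assume that the shortest paths from $a$ to $b$, of length $\delta$, touch the boundary only along arcs of positive length and non-zero curvature. For horizons slightly larger than $\delta$ we describe exactly the outputs generated by $L^2$ inputs. When $b$ is hidden from $a$ they form a Gevrey class of order $3$, delayed by $\delta$, whose radius is an explicit integral of the curvature. On every finite horizon, all Gevrey signals of order less than $3$ which vanish before time $\delta$ can be tracked exactly. The main step is a proof of the Friedlander--Keller formula for the first arrival, for any number of successive diffractions and with no analyticity assumption. An application is given to controls distributed in an arbitrary open set.
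\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^2$ be a connected open set with compact $C^\infty$ boundary, and let $a\neq b$ be points of $\Omega$. This paper is about the single-input single-output system
\begin{equation}\label{eq:wave}
\left\lbrace\begin{array}{rcll}
z_{tt}-\Delta z&=&u(t)\,\boldsymbol{\delta}_a, & \text{in }(0,\infty)\times\Omega,\\
\partial_\nu z&=&0, & \text{on }(0,\infty)\times\partial\Omega,\\
z(0,\cdot)=z_t(0,\cdot)&=&0,\\
y(t)&=&z(t,b).
\end{array}\right.
\end{equation}
We ask which signals $y$ it can produce. In acoustic terms: which sounds can a loudspeaker deliver exactly to a listener who stands behind obstacles?

Davron \cite{davron}, building on \cite{davron_lissy}, describes the outputs of a stable system with zero-free transfer function by two conditions: a sharp delay, and a regularity requirement given by the decay of the transfer function. In the parabolic example of \cite{davron} the delay is zero and the transfer function is known in closed form. For \eqref{eq:wave} both conditions are active, there is no closed form, and the transfer function may have zeros. We show that the delay and the regularity can nevertheless be read from the geometry of $\Omega$.

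\subsection{Problem statement}
We write $k$ for the Laplace variable. The transfer function of \eqref{eq:wave} is $\bH(k):=G_k(a,b)$, where $G_k$ is the Green function of $k^2-\Delta$ with the Neumann condition. Call a function \emph{tempered} if it is holomorphic near the half-plane $\{\opRe k\geq1\}$ and bounded there by a constant times a power of $|k|$. Such a function is the Laplace transform of a distribution supported in $[0,\infty)$.

The spectral theorem and interior elliptic estimates show that $\bH$ is tempered. Hence $\hat y=\bH\hat u$ defines the output as a distribution, and we put
\[
\mathcal{Y}(0,T):=\{y|_{(0,T)}:u\in L^2(0,\infty)\},\qquad 0<T<\infty .
\]
Let $d$ be the distance defined by the lengths of paths in $\overline\Omega$, and $\delta:=d(a,b)$. Let $\kappa$ be the curvature of $\partial\Omega$, counted positively where the obstacle $\R^2\setminus\Omega$ is convex.

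\begin{Definition}\label{def:regular}
The pair $(a,b)$ is regular if every shortest path from $a$ to $b$ is a $C^1$ curve made of $m+1$ open segments contained in $\Omega$, separated by $m\geq0$ closed arcs of $\partial\Omega$ which have positive length and on which $\kappa>0$.
\end{Definition}

In \S\ref{sec:application} we show that almost every pair is regular under two non-degeneracy conditions on $\partial\Omega$. Let $-\alpha=-1.018\ldots$ be the first zero of $\Ai'$, where $\Ai$ is the Airy function. To a shortest path $\cP$ we attach its number of arcs $m_\cP$ and the constants
\begin{equation}\label{eq:constants}
\Lambda_\cP:=2^{-1/3}\alpha\int_{\cP\cap\partial\Omega}\kappa^{2/3}ds,\qquad
C_\cP:=\prod_{j=0}^{m_\cP}\frac{1}{\sqrt{8\pi L_j}}\ \prod_{j=1}^{m_\cP}\frac{2^{2/3}(\kappa_j^-\kappa_j^+)^{-1/6}}{\alpha\Ai(-\alpha)^2}.
\end{equation}
Here the $L_j$ are the lengths of the segments, and $\kappa_j^\pm$ are the curvatures at the ends of the $j$-th arc. There are finitely many shortest paths (see \S\ref{sec:real}). Let $\Lambda$ be the least $\Lambda_\cP$, and let $m_0$ be the least $m_\cP$ among the paths with $\Lambda_\cP=\Lambda$. We set
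\[
R:=\frac{\sqrt3}{2}\Lambda,\qquad \gamma:=\frac12+\frac{m_0}{6}.
\]
For a regular pair, $R>0$ exactly when the segment $[a,b]$ is not contained in $\Omega$.

\subsection{Main results}
With $\mathcal F$ the Fourier transform, define
\[
\mathcal{G}(\delta,R,\gamma):=\Big\{y\in L^2(\R):\ y=0\text{ on }(-\infty,\delta),\ \int_\R|\mathcal Fy(\xi)|^2(1+|\xi|)^{2\gamma}e^{2R|\xi|^{1/3}}d\xi<\infty\Big\}.
\]
When $R>0$, by \cite[Theorem 7]{davron_lissy} the integral is finite if and only if $y$ is smooth and
\[
\sum_{n=0}^\infty\left(\frac{\|y^{(n)}\|_{L^2(\R)}}{M_n}\right)^2<\infty,\qquad M_n:=\frac{(3n)!}{R^{3n}}(1+n)^{-3\gamma-1/4}.
\]

\begin{Theorem}\label{theo:tracking}
Assume that $(a,b)$ is regular. There is $T_*>\delta$ such that the following holds.
\begin{enumerate}
\item For $0<T\leq T_*$, the set $\mathcal Y(0,T)$ consists exactly of the restrictions to $(0,T)$ of the elements of $\mathcal G(\delta,R,\gamma)$.
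\item Let $\delta<T<\infty$ and $N:=\lceil (T-\delta)/(T_*-\delta)\rceil$. For every $R'>NR$, the set $\mathcal Y(0,T)$ contains the restrictions of the elements of $\mathcal G(\delta,R',0)$. In particular, it contains the restriction of every function on $\R$ which is Gevrey of order less than $3$ and vanishes on $(-\infty,\delta]$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
\begin{itemize}
\item The first assertion shows that the delay in the second one is optimal. When $R>0$ so is the order $3$: every output is Gevrey of order $3$ on $(0,T_*)$, with a fixed radius.
\item The exact description is proved only up to $T_*$, which we do not estimate. Some restriction is to be expected, since reflected rays may reach $b$ later and carry rougher signals.
\item We do not treat higher dimensions, other boundary conditions, or shortest paths which graze the boundary at an isolated point.
\end{itemize}
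\end{Remark}

Theorem \ref{theo:tracking} follows from a description of the part of $\bH$ which is responsible for the first arrival. Powers of $k$ are principal.

\begin{Theorem}\label{theo:keller}
Assume that $(a,b)$ is regular. There are $T_*>\delta$ and tempered functions $\tH_\cP$, one for each shortest path, such that $e^{T_*k}\big(\bH-\sum_\cP\tH_\cP\big)$ is tempered and
\begin{equation}\label{eq:keller}
\tH_\cP(k)=C_\cP\,k^{-\frac12-\frac{m_\cP}{6}}\exp\big(-\delta k-\Lambda_\cP k^{1/3}\big)\,(1+o(1))
\end{equation}
as $|k|\to\infty$, uniformly in $\opRe k\geq1$.
\end{Theorem}

As an application we obtain exact tracking from an arbitrary open set, with no geometric control condition. A \emph{bitangent} is a line tangent to $\partial\Omega$ at two points where $\kappa\neq0$. There are at most countably many of them.

\begin{Corollary}\label{coro:open}
Assume that the zeros of $\kappa$ are simple and that no line is tangent to $\partial\Omega$ at three points. Let $b\in\Omega$ lie on no bitangent, let $\omega\subset\Omega$ be open and non-empty, and let $d(\omega,b)<t_0<T<\infty$. Let $y$ be Gevrey of order less than $3$ on $\R$ and vanish on $(-\infty,t_0]$. Then there is $f\in L^2((0,T)\times\omega)$ such that the solution of \eqref{eq:wave}, with source $f1_\omega$ in place of $u\boldsymbol\delta_a$, satisfies $z(t,b)=y(t)$ on $(0,T)$.
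\end{Corollary}

By finite speed of propagation, $d(\omega,b)$ cannot be replaced by a smaller number.

\subsection{Literature}
Exact descriptions of trackable outputs are known for several parabolic systems \cite{davron_lissy,davron,grushin}; see also \cite{bpz}. For waves, tracking is studied in one dimension in \cite{sarac}, and in higher dimension in \cite{dehman} under a condition on the rays. Without such a condition, unique continuation gives approximate controllability \cite{laurent}. We are not aware of an earlier description of exactly trackable signals in a shadow region.

Formula \eqref{eq:keller} is the prediction of the geometrical theory of diffraction \cite{friedlander,keller}. Lebeau \cite{lebeau} proved that $3$ is the critical Gevrey order for diffraction by analytic boundaries. Upper bounds in the shadow of one convex obstacle are found in \cite{popov,harge}, and logarithmic asymptotics of the heat kernel along a concave boundary in \cite{hsu}. The closest work we know is that of Zayaev and Filippov \cite{zayaev}, who justify the Friedlander--Keller formula at real frequencies outside a single convex planar obstacle. To our knowledge Theorem \ref{theo:keller}, which allows a general $C^\infty$ domain and any number of arcs, is new.

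Several of our tools are borrowed: Agmon estimates \cite{agmon}, dilation analyticity \cite{aguilar}, the rotation of the normal variable by $\pi/3$ from \cite{harge}, and the reduction to Airy modes used for resonances in \cite{sjostrand}.

The plan is as follows. We build $\tH_\cP$ by composing one operator for each arc and each segment. Comparing it with $\bH$ at oscillatory frequencies would be delicate, because later arrivals can be much larger than the first one. However, as in \cite{davron}, a delay can be computed on the real axis, where the equation is coercive. This is done in \S\ref{sec:model}. The asymptotics of $\tH_\cP$ on the line $\opRe k=1$ are found in \S\ref{sec:asymptotics}, and the Phragmén--Lindelöf principle joins the two. The tracking results are deduced in \S\ref{sec:tracking}.

\section{A model for the transfer function}\label{sec:model}
From now on $(a,b)$ is regular. The free Green function at distance $r$ is
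\begin{equation}\label{eq:free}
g(r):=\frac{1}{2\pi}\mathrm K_0(kr)=\frac{e^{-kr}}{\sqrt{8\pi kr}}\Big(1+O\Big(\frac1{|kr|}\Big)\Big),
\end{equation}
with $\mathrm K_0$ the modified Bessel function. The expansion holds for large $|kr|$ with $|\arg kr|<\pi$, and may be differentiated. For Bessel and Airy functions we refer to \cite{nist}.

\subsection{Construction}
Fix a shortest path $\cP$ with $m$ arcs. If $m=0$ we put $\tH_\cP:=g(\delta)$, and \eqref{eq:keller} holds. Assume $m\geq1$, and let $e_0,\dots,e_m$ be the unit directions of the segments.

Consider one arc, dropping its index. Parametrize it by arclength $s\in[0,\ell]$ in the direction of $\cP$. Extend its curvature from a neighborhood of $[0,\ell]$ to a smooth positive function on $\R$, constant near $\pm\infty$. This extends the arc to an immersed curve $\Gamma$. Its unit normal $n$, pointing into $\Omega$ along the arc, satisfies $n'=\kappa\Gamma'$. On $M:=\R\times[0,\infty)$ put
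\[
Z(s,h):=\Gamma(s)+\zeta h\,n(s),\qquad J:=1+\zeta\kappa(s)h .
\]
The parameter $\zeta$ equals $1$ in this section and will be complex in the next one.

For $\zeta=1$, the map $Z$ is a local isometry from $(M,J^2ds^2+dh^2)$ to the plane. The arc and its two adjacent segments lift to $M$, and near them $M$ is isometric to $\overline\Omega$, except at the far ends of the segments. Let $\cH$ be the Sobolev space $H^1(M)$, and define the symmetric bilinear form
\[
B(v,w):=\zeta\iint\big(J^{-1}v_sw_s+\zeta^{-2}Jv_hw_h+k^2Jvw\big)\,dh\,ds .
\]
We identify bilinear forms with operators into the dual space. For $\zeta=1$ we have $\opRe\big(\bar kB(v,\bar v)\big)=\opRe k\,(\|\nabla v\|^2+|k|^2\|v\|^2)$, so that $\|B^{-1}\|\leq|k|$ when $\opRe k\geq 1$.

Let $\eta>0$ be small, depending on the curves $\Gamma$ and on the lengths of the arcs and segments. Choose smooth real functions $\chi^-,\psi^-$ of $s$, increasing from $0$ to $1$, with derivatives compactly supported in $(0,\eta]$ and $[-\eta,-\eta/2]$ respectively. Let $\chi^+,\psi^+$ be functions of $\ell-s$ of the same kind. For a function $U$ of $(s,h)$ define the functionals
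\begin{equation}\label{eq:f}
f^\pm(U)(v):=\zeta\iint J^{-1}(\chi^\pm)'\,(Uv_s-U_sv)\,dh\,ds+\zeta^{-1}\int(1-\chi^\pm)\psi^\pm\,(U_hv)|_{h=0}\,ds .
\end{equation}
We call the supports of the two integrals the \emph{fan} and the \emph{foot}. The functional $f^-$ turns an incident wave into a source on $M$, and $f^+$ extracts the wave radiated at the other end of the arc.

\begin{Lemma}\label{lem:cutoff}
Assume that, for $0<s\leq\eta$, the function $U$ is a smooth solution of the differential equation associated with $B$, and decays exponentially in $h$ with its derivatives, locally uniformly in $s$. Let $v\in\cH$ be such that $Bv=0$ in $\{s<\ell/2\}$. Then $f^-(U)(v)$ does not depend on $\chi^-$. The symmetric statement holds for $f^+$.
\end{Lemma}
\begin{proof}
Let $\vartheta$ be the difference of two cutoffs. Integration by parts gives $B(U,\vartheta v)=-\zeta^{-1}\int\vartheta\,(U_hv)|_{h=0}\,ds$. Hence
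\begin{equation}\label{eq:commutator}
B(\vartheta U,v)=\zeta\iint J^{-1}\vartheta'(Uv_s-U_sv)\,dh\,ds-\zeta^{-1}\int\vartheta\,(U_hv)|_{h=0}\,ds .
\end{equation}
The left side is zero, and the right side is the difference of the two values of $f^-(U)(v)$.
\end{proof}

We now connect consecutive arcs. The variables $s,h,Z$ refer to the arc $j$, and $s',h',Z'$ to the arc $j+1$. Put $r^2:=(Z'-Z)\cdot(Z'-Z)$ and
\[
K_j:=(f_j^+\otimes f_{j+1}^-)(g(r)),
\]
which is a bilinear form on $\cH_j\times\cH_{j+1}$. For the two extreme segments we take $\cH_0=\cH_{m+1}=\mathbb C$, and let $f_0^+$ and $f^-_{m+1}$ be the evaluations at $a$ and $b$. The fans tilt away from each other: on the support of $K_j$,
\[
(Z'-Z)\cdot e_j\geq L_j/2+c\big(h(\ell_j-s)+h's'\big).
\]
So the kernel of $K_j$ decays exponentially, and $\|K_j\|$ is bounded by a power of $|k|$ in $\opRe k\geq1$. We define
\begin{equation}\label{eq:model}
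\tH_\cP:=K_mB_m^{-1}K_{m-1}\cdots K_1B_1^{-1}K_0 .
\end{equation}
This scalar function is tempered, and real on the real axis. By Lemma \ref{lem:cutoff}, applied to one cutoff at a time, it does not depend on the $\chi_j^\pm$. We may therefore let these cutoffs depend on $k$. We fix a smooth step function $\chi_0$ with derivative supported in $[1,2]$, and always use $\chi^-(s)=\chi_0(s/\ep)$ and $\chi^+(s)=\chi_0((\ell-s)/\ep)$ for some small $\ep$.

Formula \eqref{eq:model} can also be read as the recursion
\[
U_0(X):=g(|X-a|),\qquad w_j:=B_j^{-1}f_j^-(U_{j-1}\circ Z),\qquad U_j(X):=f_j^+\big(g(|Z-X|)\big)(w_j),
\]
which ends with $\tH_\cP=U_m(b)$.

\subsection{Comparison on the real axis}\label{sec:real}
In this subsection $k$ is real and large, and $\ep=1/k$. The symbol $\preceq$ denotes an inequality up to a factor $Ck^C$. For a function, $w\preceq e^{-k\phi}$ on a bounded set means that $e^{k\phi}w$ has $H^1$ norm $\preceq1$ there.

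\begin{Proposition}\label{prop:real}
We have $|\tH_\cP(k)|\preceq e^{-\delta k}$, and there is $T_*>\delta$ such that $|\bH(k)-\sum_\cP\tH_\cP(k)|\preceq e^{-T_*k}$.
\end{Proposition}
\begin{proof}
We use Agmon's estimate: on any of our surfaces, for a $1$-Lipschitz function $\phi$,
\[
\|e^{(k-1)\phi}B^{-1}f\|_{H^1}\leq\|e^{(k-1)\phi}f\|_{(H^1)^*}.
\]
It follows from the identity $B(w,e^{2\varphi}w)=\int|\nabla(e^\varphi w)|^2+(k^2-|\nabla\varphi|^2)(e^\varphi w)^2$, applied to truncations $\varphi$ of $(k-1)\phi$. After subtracting the free Green function, cut off at scale $1/k$, it gives $G_k(\cdot,b)\preceq e^{-(k-1)d(\cdot,b)}$ away from $b$. At interior points, elliptic estimates turn such bounds into pointwise ones.

\emph{Step 1: reduction to one path.} The universal cover of $\overline\Omega$ is a CAT(0) space \cite{abb}, so two of its points are joined by a unique shortest path. Fix a lift of $a$. The number of lifts of $b$ within a given distance is finite and grows at most exponentially. Those at distance $\delta$ correspond bijectively to the shortest paths $\cP$.

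The number $G_k(a,b)$ is the sum of the Green function of the cover over the lifts of $b$. By Agmon's estimate, the lifts at distance greater than $\delta$ contribute $\preceq e^{-(\delta+c)k}$. We may thus work on the cover, and assume that $\cP$ is the only shortest path.

\emph{Step 2: upper bounds.} Let $\tau_j$ be the length of $\cP$ up to the beginning of the arc $j$. Define a $1$-Lipschitz function $\tau$ on $M_j$ by
\[
\tau:=\tau_j+\begin{cases}(Z-\Gamma(0))\cdot e_{j-1},& s\leq0,\\ s,&0\leq s\leq\ell_j,\\ \ell_j+(Z-\Gamma(\ell_j))\cdot e_j,& s\geq\ell_j.\end{cases}
\]
These definitions agree near the segments, so $\tau$ is also defined near $\cP$ in $\overline\Omega$. It is bounded on the fans and feet. On the support of $K_j$,
\[
|Z'-Z|\geq(Z'-Z)\cdot e_j\geq\tau(Z')-\tau(Z)+\big(c(h+h')-C\big)/k .
\]
By induction, $\|e^{(k-1)\tau}w_j\|_{H^1(M_j)}\preceq1$. The unweighted estimate also gives
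\begin{equation}\label{eq:back}
\|w_j\|_{H^1(M_j)}\preceq e^{-k(\tau_j-\eta)} .
\end{equation}

Let $q_0:=a$, $q_m:=b$, and for $0<j<m$ let $q_j$ be the midpoint of the segment $j$. On a thin neighborhood $N_j$ of the part of $\cP$ between $q_{j-1}$ and $q_j$, put
\[
u_j:=w_j+(1-\chi_j^-)U_{j-1}.
\]
We have $\psi_j^-=1$ on $N_j\cap\partial\Omega$. The computation \eqref{eq:commutator} then shows that $u_j$ satisfies $(k^2-\Delta)u_j=0$ and the Neumann condition in $N_j$, except that $u_1$ has the source $\boldsymbol\delta_a$. The bounds above give $u_j\preceq e^{-k|\tau|}$ away from $a$; where $\tau<0$ one uses \eqref{eq:back}.

\emph{Step 3: matching.} We claim that, for $1\leq j\leq m$ and $X$ near $q_j$,
\begin{equation}\label{eq:match}
|w_j(X)-U_j(X)|\preceq e^{-k(\tau(X)+c)} .
\end{equation}
Let $\vartheta\in C_c^\infty(M_j)$ equal $1$ near the segment $S:=[\Gamma(\ell_j),q_j]$, with support in a thin neighborhood of $S$. Put $U:=g(|Z-X|)$. Green's formula for $w_j$ and $\vartheta(1-\chi^+)U$ gives
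\[
w_j(X)=\int_{\partial M_j}\vartheta(1-\chi^+)U_hw_j+\int_{M_j}\big(\vartheta\nabla\chi^+-(1-\chi^+)\nabla\vartheta\big)\cdot(U\nabla w_j-w_j\nabla U).
\]
Subtract $U_j(X)=f^+(U)(w_j)$. What remains are integrals over points of the fan, of the foot, or of the support of $(1-\chi^+)\nabla\vartheta$, all at a fixed positive distance from $S$. At these points $\tau(Z)+|Z-X|\geq\tau(X)+c(1+h)$, provided $X$ is close to $q_j$ and $k$ is large. This proves \eqref{eq:match}. With \eqref{eq:back} it yields $u_{j+1}-u_j\preceq e^{-k(\tau+c)}$ near $q_j$, for $j<m$.

\emph{Step 4: gluing.} Near $\cP$ we have
\begin{equation}\label{eq:excess}
|\tau(X)|+d(X,b)\geq\delta,\qquad\text{with equality only on }\cP .
\end{equation}
Indeed, by uniqueness of $\cP$ and compactness, a shortest path from a point $X$ close to $\cP$ to $b$ stays in the region where $\tau$ is defined. The inequality follows, as $\tau(b)=\delta$. In case of equality, $\tau(X)\geq0$ and $\tau$ increases at unit speed along this path. The path is then parallel to $e_j$ near the segment $j$, and has $h=0$ over the arcs, where $|\nabla\tau|=1/J$. Followed backwards from $b$, it coincides with $\cP$.

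Choose cutoffs $\vartheta_j$ supported in $N_j$, with sum $1$ near $\cP$, whose supports overlap only near $q_1,\dots,q_{m-1}$. Green's formula for $\sum\vartheta_ju_j$ and $G:=G_k(\cdot,b)$ gives
\[
w_m(b)-G_k(a,b)=\sum_j\int\nabla\vartheta_j\cdot(u_j\nabla G-G\nabla u_j).
\]
In each overlap we replace $u_{j+1}$ by $u_j$. By Step 3 and \eqref{eq:excess}, the error is $\preceq e^{-k(\delta+c)}$. The remaining integrand is carried by the support of $\nabla\sum\vartheta_j$, where \eqref{eq:excess} is strict, so it obeys the same bound. We conclude with \eqref{eq:match} at $X=b$. If $m=0$, only this last step is needed, with a single cutoff and the function $U_0$.
\end{proof}

\section{Asymptotics of the model}\label{sec:asymptotics}
In this section
\[
k=1-i\lambda,\qquad\lambda\to+\infty,\qquad\ep=\lambda^{-1/3}.
\]

\subsection{Complex scaling}
\begin{Lemma}\label{lem:scaling}
For large $\lambda$, the right side of \eqref{eq:model} is well defined for $\zeta\neq0$ with $0\leq\arg\zeta\leq\pi/3$, and does not depend on $\zeta$.
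\end{Lemma}
\begin{proof}
Let $\theta:=\arg\zeta$. The arguments of $J^{-1}$, $\zeta^{-2}J$ and $k^2J$ lie in $[2\arg k,0]$, an interval of length less than $\pi$. So $B$ is invertible on $\cH$ by the Lax--Milgram theorem.

On the support of $K_j$ write $Z'-Z=D+e^{i\theta}V$, with the real vectors
\[
D:=\Gamma_{j+1}(s')-\Gamma_j(s),\qquad V:=|\zeta|\big(h'n_{j+1}(s')-hn_j(s)\big).
\]
If both points are in the fans, then $D\cdot V\geq c\ep|\zeta|(h+h')$. Otherwise $V$ is almost orthogonal to $D$, because $\eta$ is small. In all cases $D\cdot V\geq-|D||V|/10$, hence
\[
\opRe(e^{-i\theta}r^2)=\cos\theta\,(|D|^2+|V|^2)+2D\cdot V\geq\tfrac25(|D|^2+|V|^2).
\]
Thus the principal root $r$ is holomorphic in $\zeta$, with $|r|\asymp1+|V|$ and $|\arg kr|\leq3\pi/4$. Since $r=e^{i\theta}|V|+O(1)$ and $\opRe(ke^{i\theta})>0$, the kernel of $K_j$ decays exponentially in $(h,h')$ for fixed $k$.

It follows that \eqref{eq:model} is holomorphic in $\zeta$ near the sector. It is constant for $\zeta>0$, by the change of variable $h\mapsto\zeta h$, and therefore constant throughout.
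\end{proof}

From now on $\zeta=\ep^2e^{i\pi/3}$. We record that
\begin{equation}\label{eq:imr}
D\cdot V\geq0\quad\Longrightarrow\quad\opIm r=\frac{\opIm r^2}{2\opRe r}\geq\frac{\sqrt3}{4}\,\frac{2D\cdot V+|V|^2}{|D|+|V|}\geq\frac{\sqrt3}{4}\,\frac{D\cdot V}{|D|}.
\end{equation}

On each arc we put $s=\ep x$ and $x_*:=\ell/\ep$. We divide $B$ and $f^\pm$ by $\zeta\ep^{-3}=\ep^{-1}e^{i\pi/3}$ and keep their names. This puts a factor $(\ep^{-1}e^{i\pi/3})^m$ in front of \eqref{eq:model}, and now
\begin{align*}
B(v,w)&=\iint\big(\ep^2J^{-1}v_xw_x+e^{-2i\pi/3}Jv_hw_h+\ep^4k^2Jvw\big)\,dh\,dx,\\
f^-(U)(v)&=\iint\ep^2J^{-1}\chi_0'\,(Uv_x-U_xv)\,dh\,dx+e^{-2i\pi/3}\int(1-\chi_0)\psi^-\,(U_hv)|_{h=0}\,dx .
\end{align*}
Here $J=1+\ep^2e^{i\pi/3}\kappa h$ and $\ep^4k^2=-\ep^{-2}+O(\ep)$. We give $\cH$ the norm
\[
\|v\|^2:=\iint\big(|J|^{-1}|\ep^2v_x|^2+|J||v_h|^2+(1+h)|v|^2\big)\,dh\,dx ,
\]
which controls the $L^2$ norm of $v(\cdot,0)$. All constants below are independent of $\ep$.

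\subsection{Propagation along an arc}
Put $\beta:=(2\kappa)^{1/3}$, evaluated at $s=\ep x$, and $N_0:=\int_{-\alpha}^\infty\Ai^2=\alpha\Ai(-\alpha)^2$. The Neumann realization of $-\partial_h^2+2\kappa h$ on $(0,\infty)$ has first eigenvalue and normalized eigenfunction
\[
\mu:=\alpha\beta^2,\qquad A(x,h):=(\beta/N_0)^{1/2}\Ai(\beta h-\alpha).
\]
The second zero of $\Ai'$ is $-3.248\ldots$, so the second eigenvalue exceeds $3\mu$. Define
\[
E:=JA\Big(\int JA^2dh\Big)^{-1/2},\qquad p:=\ep k+\tfrac12e^{-i\pi/6}\mu,\qquad\rho:=\tfrac{\sqrt3}{4}\mu=\opRe p-\ep .
\]
The two creeping waves, normalized at the two ends of the arc, are
\[
W^-:=\exp\Big(\int_0^xp\Big)E,\qquad W^+:=\exp\Big(\int_x^{x_*}p\Big)E .
\]

Let $c_0:=\frac12\inf\rho$ and $C_0:=2\sup\rho$. Put $\varpi(x):=c_0x$ for $x\leq0$ and $\varpi(x):=C_0x$ for $x\geq0$, and
\[
\|v\|_-:=\|e^{-\varpi(x)}v\|,\qquad\|v\|_+:=\|e^{-\varpi(x_*-x)}v\|.
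\]
The dual norms are written $\|\cdot\|_\pm^*$. Note that $\|W^\pm\|_\pm\leq C$. The next result says that, from one end of the arc to the other, $B^{-1}$ has almost rank one.

\begin{Proposition}\label{prop:arc}
Let $f,\tilde f\in\cH^*$ be supported in $\{-\eta\leq s\leq\ell/3\}$ and $\{2\ell/3\leq s\leq\ell+\eta\}$ respectively. Then
\[
\tilde f(B^{-1}f)=\exp\Big(-\int_0^{x_*}p\Big)\Big(\frac i2f(W^-)\tilde f(W^+)+O(\ep^{1/2})\|f\|_-^*\|\tilde f\|_+^*\Big).
\]
\end{Proposition}
\begin{proof}
Let $\cH^\perp$ be the space of those $v\in\cH$ with $\int vA\,dh=0$ for almost every $x$. Each element of $\cH$ can be written uniquely as $q(x)E+v$ with $v\in\cH^\perp$. Its norm is equivalent to $\|q\|_1+\|v\|$, where $\|q\|_1^2:=\int(|q|^2+|\ep^2q'|^2)dx$. Multiplication by a function of $x$ respects this splitting.

\emph{Step 1: the form on $\cH^\perp$.} Let $\phi(x)$ be bounded, with $|\phi'|\leq1.1\rho$. For $v\in\cH^\perp$ take the test function $w:=(i+1.2\,\ep^2\rho)\bar v\in\cH^\perp$. The three coefficients of $B$ satisfy
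\begin{align*}
\opRe\big[(i+1.2\,\ep^2\rho)\,\ep^{-2}J^{-1}\big]&\geq\big(1.2\rho+\tfrac{\sqrt3}{2}\kappa h\big)|J|^{-2}\geq1.2\rho\,|J|^{-1},\\
\opRe\big[(i+1.2\,\ep^2\rho)\,e^{-2i\pi/3}J\big]&\geq\big(\tfrac{\sqrt3}{2}-C\ep^2\big)|J|,\\
\opRe\big[(i+1.2\,\ep^2\rho)\,\ep^4k^2J\big]&\geq\tfrac{\sqrt3}{2}\kappa h-1.2\rho-C\ep(1+h).
\end{align*}
Up to $O(\ep)\|v\|^2$, the other terms of $B(e^{-\phi}v,e^\phi w)$ are bounded by the integral of
\[
2|\phi'||J|^{-1}|\ep^2v_x||v|\leq1.1\rho\big(|J|^{-1}|\ep^2v_x|^2+|v|^2\big).
\]
Since $2.3\rho=\frac{\sqrt3}{2}\cdot1.15\mu$, we obtain
\[
\opRe B(e^{-\phi}v,e^\phi w)\geq\iint\Big(\frac{\rho\,|\ep^2v_x|^2}{10|J|}+\frac{\sqrt3}{2}\big(|J||v_h|^2+\kappa h|v|^2-1.15\mu|v|^2\big)\Big)-C\ep\|v\|^2 .
\]
The spectral gap gives
\[
\int(|v_h|^2+\kappa h|v|^2)dh\geq\frac12\int(|v_h|^2+2\kappa h|v|^2)dh\geq\frac32\mu\int|v|^2dh .
\]
So $\opRe B(e^{-\phi}v,e^\phi w)\geq c\|v\|^2$. The restriction $B_\perp$ of $B$ to $\cH^\perp$ is therefore invertible, and $e^\phi B_\perp^{-1}e^{-\phi}=O(1)$.

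\emph{Step 2: the other blocks.} The functions $A$ and $E$ decay rapidly in $h$, and their $x$-derivatives are $O(\ep)$. Moreover,
\begin{equation}\label{eq:J2}
\ep^4k^2(J^2-1)=2e^{-2i\pi/3}\kappa h+O\big(\ep^2(1+h)^2\big).
\end{equation}
For $v\in\cH^\perp$ we have $\int Av_x\,dh=-\int A_xv\,dh$ and $\int(A_hv_h+2\kappa hAv)\,dh=0$. As $J^{-1}E$ is a multiple of $A$, it follows that
\begin{equation}\label{eq:coupling}
B(qE,v)=O(\ep)\|q\|_1\|v\| .
\end{equation}
Next, $\int J^{-1}E^2dh=1$, and differentiating gives $\int J^{-1}EE_x\,dh=O(\ep^3)$. We also have $\ep^2p^2=\ep^4k^2+e^{-2i\pi/3}\mu+O(\ep^2)$. With \eqref{eq:J2} this yields
\begin{equation}\label{eq:scalar}
B(qE,\tilde qE)=\ep^2\int\Big(q'\tilde q'+\big(p^2+p^{1/2}(p^{-1/2})''\big)q\tilde q\Big)dx+O(\ep^2)\|q\|_1\|\tilde q\|_1 .
\end{equation}
The errors in \eqref{eq:coupling} and \eqref{eq:scalar} are local in $x$, so their bounds persist after conjugation by $e^\phi$.

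The scalar operator in \eqref{eq:scalar} annihilates $p^{-1/2}e^{\pm\int p}$. Its inverse $S$ has the symmetric kernel
\begin{equation}\label{eq:S}
S(x,x')=\frac{1}{2\ep^2p(x)^{1/2}p(x')^{1/2}}\exp\Big(-\int_{x'}^xp\Big),\qquad x\geq x',
\end{equation}
where $\ep^2p=-i+O(\ep^2)$. Suppose $|\phi'|\leq\rho$. After multiplication by $e^{\phi(x)-\phi(x')}$, the kernels $S$, $\ep^2\partial_xS$, $\ep^2\partial_{x'}S$ and $\ep^4\partial_x\partial_{x'}S$ are $O(e^{-\ep|x-x'|})$, apart from a Dirac term of size $\ep^2$ in the last one. By Young's inequality, $e^\phi Se^{-\phi}$ has norm $O(\ep^{-1})$ from the dual norm of $\|\cdot\|_1$ to $\|\cdot\|_1$. Also by Young's inequality, it sends a functional $q\mapsto\int(l_0q+l_1\ep^2q')$, with $l_0,l_1$ bounded in $L^1\cap L^2$, to a function of norm $O(\ep^{-1/2})$.

\emph{Step 3: elimination.} Normalize $\|f\|_-^*=\|\tilde f\|_+^*=1$. Take $\phi:=\int_0^x\rho$ on a bounded interval containing the supports, and extend it by constants. We measure $f$ with the weight $e^\phi$ and $\tilde f$ with the weight $e^{\phi(x_*)-\phi}$. Pairings are then measured in units of $e^{-\phi(x_*)}\asymp|\exp(-\int_0^{x_*}p)|$.

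We have $\phi-\varpi\leq-c|x|$ on the supports, and similarly at the other end. So the scalar components $f_1:=f(\,\cdot\,E)$ and $\tilde f_1:=\tilde f(\,\cdot\,E)$ have densities bounded in $L^1\cap L^2$. Let $f_\perp,\tilde f_\perp$ be the restrictions to $\cH^\perp$. The Schur complement of $B_\perp$ is $S^{-1}+O(\ep^2)$, whose inverse is $S+S\,O(\ep^2)\,S$. Hence
\[
\tilde f(B^{-1}f)=\big\langle\tilde f_1+O(\ep),\ \big(S+S\,O(\ep^2)\,S\big)\big(f_1+O(\ep)\big)\big\rangle+\tilde f_\perp(B_\perp^{-1}f_\perp).
\]
By Step 2, the first term is $\langle\tilde f_1,Sf_1\rangle+O(\ep^{1/2})$ in our units. The second one is $O(e^{-c/\ep})$, by Step 1 with the weight $1.1\phi$. Finally the kernel \eqref{eq:S} factorizes on the two supports, which gives the main term.
\end{proof}

\subsection{Propagation along a segment}
At the beginning of an arc, freeze $\kappa$ and $\beta$ at $s=0$ and put
\[
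\Xi:=\tfrac12\beta^2e^{-i\pi/6}x,\qquad F(x,h):=\exp\big(\Xi^3/3-\Xi\beta h\big).
\]
Note that $\Xi^3$ is purely imaginary. Let $e$ be the incoming direction. Taylor's formula gives $(Z-\Gamma(0))\cdot e=s-\kappa^2s^3/6+\zeta\kappa sh+O(\ep^4)$ for bounded $(x,h)$. Therefore
\begin{equation}\label{eq:plane}
e^{k\ep x}\exp\big(-k(Z-\Gamma(0))\cdot e\big)\longrightarrow F(x,h)
\end{equation}
locally uniformly with derivatives. Let $\mathfrak f^-:=f^-(e^{-k\ep x}F)$, and define $\mathfrak f^+$ symmetrically at the end of the arc. The function $F$ decays exponentially on the fan, and $|F_h|\leq C|x|$ on the foot. So $\|\mathfrak f^\pm\|_\pm^*\leq C$.

\begin{Lemma}\label{lem:launch}
As $\ep\to0$, we have $\mathfrak f^\pm(W^\pm)\to-2i\,N_0^{-1/2}(2\kappa^\pm)^{-1/6}$.
\end{Lemma}
\begin{proof}
By symmetry it is enough to treat the sign $-$. Put
\[
I:=\int_{-\alpha}^\infty e^{\Xi^3/3-\Xi t}\Ai(t)\,dt .
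\]
The Airy equation and $\Ai'(-\alpha)=0$ give $dI/d\Xi=\Xi\,e^{\Xi^3/3+\alpha\Xi}\Ai(-\alpha)$. We have $e^{-k\ep x}W^-\to e^{\alpha\Xi}A(0,h)$ and $\ep^3k\to-i$. By dominated convergence,
\[
\mathfrak f^-(W^-)\longrightarrow\frac{-2i}{\sqrt{\beta N_0}}\int_\R\Big(\chi_0'\,I-(1-\chi_0)\frac{dI}{dx}\Big)dx=\frac{-2i}{\sqrt{\beta N_0}}\lim_{x\to-\infty}I .
\]
For $\opRe\Xi<0$ one has $\int_\R e^{-\Xi t}\Ai(t)\,dt=e^{-\Xi^3/3}$. The contribution of $t<-\alpha$ tends to $0$ as $x\to-\infty$, so the last limit is $1$.
\end{proof}

The form $K_j$ itself need not be close to rank one, because its kernel can be exponentially large between a fan and the remote part of the opposite foot. We remove this difficulty by moving the fan.

\begin{Proposition}\label{prop:segment}
There is a bounded form $\widetilde K_j$ on $\cH_j\times\cH_{j+1}$, supported in $\{|s-\ell_j|\leq\eta\}\times\{|s'|\leq\eta\}$, with the following properties.
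\begin{enumerate}
\item If $B_jv=0$ in $\{s>\ell_j/2\}$ and $B_{j+1}w=0$ in $\{s'<\ell_{j+1}/2\}$, then $\widetilde K_j(v,w)=K_j(v,w)$.
\item Uniformly in $v$ and $w$,
\[
\widetilde K_j(v,w)=g(L_j)\big(\mathfrak f_j^+(v)\,\mathfrak f^-_{j+1}(w)+o(1)\|v\|_+\|w\|_-\big).
\]
\end{enumerate}
At the endpoints, $\mathfrak f_0^+$ and $\mathfrak f^-_{m+1}$ are the identity of $\mathbb C$, and no condition is imposed.
\end{Proposition}
\begin{proof}
In this proof we put $x:=(\ell_j-s)/\ep$ and $x':=s'/\ep$. Write $f^\pm=f^\pm_{\rm near}+f^\pm_{\rm far}$, where the far part is the integral over the portion of the foot on which $x$, respectively $x'$, is less than $-\ep^{-1/4}$. Then
\begin{equation}\label{eq:split}
f^+\otimes f^-=f^+_{\rm near}\otimes f^-_{\rm near}+f^+\otimes f^-_{\rm far}+f^+_{\rm far}\otimes f^--f^+_{\rm far}\otimes f^-_{\rm far}.
\end{equation}

\emph{The first term.} On its support the component of $D$ normal to $e_j$ is $O(\ep^{3/2})$, while the fans are tilted by an angle $\asymp\ep$. So $D\cdot V\geq c\ep^3(h+h')$, and \eqref{eq:imr} gives $\lambda\opIm r\geq c(h+h')$. By \eqref{eq:free}, the normalized kernel
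\[
\Phi:=e^{k\ep(x+x')}g(r)/g(L_j)
\]
is $O(e^{-c(h+h')})$.

The functionals apply at most one derivative in each group of variables: $\ep^2\partial_x$ on a fan, and $\partial_h$ on a foot. The former costs a factor $O(|J|)$. For the latter,
\[
|k\,\partial_hr|=|k\zeta\,(Z'-Z)\cdot n_j(s)/r|\leq C(1+|x|+|x'|+h').
\]
The corresponding mixed second derivatives of $kr$ are $O(|J||J'|)$. Thus $\Phi$ and all the derivatives that occur are bounded by $C(1+|x|+|x'|)^2e^{-c(h+h')}$.

For bounded $(x,h,x',h')$, the component of $Z'-Z$ normal to $e_j$ is $O(\ep^2)$, so $kr=k(Z'-Z)\cdot e_j+O(\ep)$. By \eqref{eq:plane}, $\Phi$ converges locally uniformly, with derivatives, to the product of the two functions $F$. The norms $\|\cdot\|_\pm$ supply the weights $e^{-c_0|x|}$ and $e^{-c_0|x'|}$ on the feet. By dominated convergence the weighted kernels converge in $L^2$. The Cauchy--Schwarz inequality now shows that the first term of \eqref{eq:split} satisfies assertion 2.

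\emph{The last term.} Here $r$ is real, the kernel is $O(\ep^{-C})$, and the weights are $O(\exp(-c_0\ep^{-1/4}))$. This term is smaller than any power of $\ep$.

\emph{The mixed terms.} The second term of \eqref{eq:split} is an integral over $s'\in[-\eta,-\ep^{3/4}]$ of $w|_{h'=0}$ times $f^+(U^{s'})(v)$, where $U^{s'}:=\partial_{h'}g(r)|_{h'=0}$. By the proof of Lemma \ref{lem:scaling}, the function $U^{s'}$ is defined for $0<\ell_j-s\leq\eta$ and decays exponentially in $h$. It solves the scaled equation, by analytic continuation in $\zeta$.

For each $s'$, we translate the cutoff $\chi^+$ in $f^+(U^{s'})$ so that its fan becomes
\[
\ep+C_1s'^2\leq\ell_j-s\leq2\ep+C_1s'^2 .
\]
By Lemma \ref{lem:cutoff}, this does not change the value when $v$ is as in assertion 1. We have $-D\cdot n_j(s)\geq c(\ell_j-s)-Cs'^2$. So if $C_1$ is large, independently of $\eta$, then $D\cdot V\geq c\ep^3h$ on the new fan. By \eqref{eq:imr}, the kernel is $O(\ep^{-C}e^{-ch})$ there and on the new foot. Hence the translated functional has norm
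\[
\|f^+(U^{s'})\|_+^*\leq C\ep^{-C}\exp(C_0C_1s'^2/\ep).
\]
The norm $\|w\|_-$ supplies the weight $\exp(-c_0|s'|/\ep)$. We chose $\eta$ small, so we may assume $C_0C_1\eta\leq c_0/2$. The product is then at most $C\ep^{-C}\exp(-c_0\ep^{-1/4}/2)$, and the modified term is smaller than any power of $\ep$.

We modify the third term symmetrically, and let $\widetilde K_j$ be the resulting form. Since $|g(L_j)|\asymp\ep^{3/2}$, assertion 2 follows. An endpoint $a$ or $b$ has no fan and no far part, and the same estimates apply.
\end{proof}

\subsection{Proof of Theorem \ref{theo:keller}}
In the scaled product \eqref{eq:model}, replace the $K_j$ by the $\widetilde K_j$, one at a time. At each stage the two arguments of $K_j$ are generated by sources at the opposite ends of their arcs. By Proposition \ref{prop:segment}, the value of the product does not change.

By Propositions \ref{prop:arc} and \ref{prop:segment}, each factor is now an explicit scalar times the sum of a bounded rank one operator and an operator of norm $o(1)$. The pairings between consecutive rank one operators have the non-zero limits of Lemma \ref{lem:launch}. So, up to a factor $1+o(1)$, the segment $j$ contributes $g(L_j)$ and each arc contributes
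\[
\frac{e^{i\pi/3}}{\ep}\cdot\frac i2\cdot\frac{(-2i)^2}{N_0(4\kappa^-\kappa^+)^{1/6}}\exp\Big(-\int_0^{x_*}p\Big).
\]
Since $\ep^{-1}e^{-i\pi/6}=k^{1/3}+o(1)$, this is equivalent to
\[
\frac{2^{2/3}k^{1/3}}{N_0(\kappa^-\kappa^+)^{1/6}}\exp\Big(-k\ell-2^{-1/3}\alpha\,k^{1/3}\int_0^\ell\kappa^{2/3}ds\Big).
\]
This proves \eqref{eq:keller} for $k=1-i\lambda$ with $\lambda\to+\infty$. The case $\lambda\to-\infty$ follows by conjugation.

We now extend the formula to the half-plane. If a tempered function $\Psi$ satisfies $|\Psi(k)|\preceq e^{-tk}$ on the real axis, then $e^{tk}\Psi$ is tempered. This is the Phragmén--Lindelöf principle in each of the two quadrants of $\{\opRe k\geq1\}$. By Proposition \ref{prop:real}, the functions $e^{T_*k}(\bH-\sum\tH_\cP)$ and $e^{\delta k}\tH_\cP$ are therefore tempered.

The quotient of $\tH_\cP$ by the main term of \eqref{eq:keller} is thus $O(\exp(C|k|^{1/3}))$ in the half-plane. It tends to $1$ at both ends of the boundary line. By the theorems of Phragmén and Lindelöf, it is bounded and tends to $1$ uniformly. \qed

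\section{Output tracking}\label{sec:tracking}
\subsection{Proof of Theorem \ref{theo:tracking}}
Put $\bH_0(k):=(1+k)^{-\gamma}\exp(-\delta k-\Lambda k^{1/3})$. This is $e^{-\delta k}$ times a bounded outer function on the right half-plane, and
\[
|\bH_0(i\xi)|^{-1}\asymp(1+|\xi|)^\gamma e^{R|\xi|^{1/3}}.
\]
Hence the outputs of $\bH_0$, for inputs in $L^2(0,\infty)$, are exactly the elements of $\mathcal G(\delta,R,\gamma)$. This is the characterization of \cite[\S1.2]{davron} applied to $\bH_0$; it also follows from the inner-outer factorization in the Hardy space.

Let $\tH:=\sum_\cP\tH_\cP$. In \eqref{eq:keller} all the constants $C_\cP$ are positive, and $\opRe k^{1/3}\geq\frac{\sqrt3}{2}|k|^{1/3}$. So the paths with $\Lambda_\cP=\Lambda$ and $m_\cP=m_0$ dominate, and they do not cancel. Thus $Q:=\tH/\bH_0$ tends to a positive constant at infinity in $\opRe k\geq1$. It follows that $Q$ and $1/Q$ are bounded on some half-plane $\opRe k\geq\sigma$. They define causal operators which are inverse to each other on $L^2(0,T)$, for every finite $T$.

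Since $e^{T_*k}(\bH-\tH)$ is tempered, the outputs of $\bH$ and of $\tH=\bH_0Q$ agree on $(0,T_*)$. Assertion 1 follows.

For assertion 2, put $t_1:=T_*-\delta$ and write
\[
\bH=\tH\,(1+e^{-t_1k}\Psi),\qquad|\Psi(k)|\leq C|k|^C\exp(\Lambda\opRe k^{1/3}),\qquad\opRe k\geq\sigma .
\]
Let $y\in\mathcal G(\delta,R',0)$. As above, $\hat y=\exp(-\delta k-\Lambda'k^{1/3})\hat v$ for some $v\in L^2(0,\infty)$, where $\Lambda':=2R'/\sqrt3>N\Lambda$. Define
\begin{equation}\label{eq:control}
\hat u:=\frac{\hat y}{\tH}\sum_{n=0}^{N-1}\big(-e^{-t_1k}\Psi\big)^n .
\end{equation}
Then $|\hat u|\leq C\exp(-c|k|^{1/3})|\hat v|$ for $\opRe k\geq\sigma$. So $u$ is smooth and supported in $[0,\infty)$. Moreover
\[
\bH\hat u-\hat y=-\big(-e^{-t_1k}\Psi\big)^N\hat y
\]
is the Laplace transform of a function supported in $[\delta+Nt_1,\infty)\subset[T,\infty)$. By causality, the control $u1_{(0,T)}$ produces $y$ on $(0,T)$.

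Finally, let $y$ be Gevrey of order $s\in(1,3)$ and vanish on $(-\infty,\delta]$. Multiply it by a compactly supported cutoff of the same order, equal to $1$ on $[0,T]$. The Fourier transform of the product is $O(\exp(-c|\xi|^{1/s}))$, so the product belongs to $\mathcal G(\delta,R',0)$ for every $R'$. \qed

\subsection{An application}\label{sec:application}
\begin{Lemma}\label{lem:generic}
Assume that the zeros of $\kappa$ are simple and that no line is tangent to $\partial\Omega$ at three points. If neither $a$ nor $b$ lies on a bitangent, and the line through $a$ and $b$ is not tangent to $\partial\Omega$, then $(a,b)$ is regular. In particular, if $b$ lies on no bitangent, then $(a,b)$ is regular for almost every $a$.
\end{Lemma}
\begin{proof}
A shortest path is $C^1$, and tangent to $\partial\Omega$ at its contact points \cite{abb}. Near such a point, choose coordinates in which $\overline\Omega$ lies above the graph of a function $\varphi$ with $\varphi(0)=\varphi'(0)=0$. By minimality, the path is the graph of a concave majorant of $\varphi$, affine off the contact set. This majorant vanishes at $0$ with its derivative, so $\varphi\leq0$ near $0$.

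This excludes both $\kappa<0$ and a simple zero of $\kappa$. So $\kappa>0$, and $\varphi$ is strictly concave. Its chords then lie below its graph, and the contact set is locally an interval. Therefore the contact set has finitely many components.

Suppose that one component is a single point. It lies inside a maximal straight portion of the path, each end of which is $a$, $b$, or another contact point. All these cases are excluded by the hypotheses. Hence $(a,b)$ is regular.

For the last claim, parametrize $\partial\Omega$ by $\Gamma$. The pairs of contact points of bitangents solve
\[
(\Gamma(s')-\Gamma(s))\cdot n(s)=(\Gamma(s')-\Gamma(s))\cdot n(s')=0 .
\]
At such a pair the Jacobian matrix is diagonal and invertible, so there are at most countably many bitangents. By Sard's theorem, the tangent lines through $b$ also cover a null set.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:open}]
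By Lemma \ref{lem:generic}, there is $a\in\omega\setminus\{b\}$ such that $(a,b)$ is regular and $d(a,b)<t_0$. Let $z$ solve \eqref{eq:wave} with the control \eqref{eq:control}, so that $z(\cdot,b)=y$ on $(0,T)$. Since $\hat u$ decays rapidly, $z\in L^2(0,T;H^1_{\rm loc}(\Omega\setminus\{a\}))$.

Take $\vartheta\in C_c^\infty(\omega\setminus\{b\})$ equal to $1$ near $a$. Then $(1-\vartheta)z$ has the same output, and solves the wave equation with the source $f=2\nabla\vartheta\cdot\nabla z+z\Delta\vartheta\in L^2((0,T)\times\omega)$.
\end{proof}

\end{document}
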